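# A SQUARE ROOT LAW FOR CLUSTERED EIGENVALUES IN INVERSE-FREE EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with $A$ and $B$ are needed to bring one vector within angle $\epsilon$ of the invariant subspace of the $\ell$ smallest eigenvalues of a definite symmetric pencil $(A,B)$. We assume exact arithmetic, a fixed relative gap after these eigenvalues, and a rough initial basis of the subspace. Let $\kappa\ge10^4$ bound the condition number of $B$ and let $L=\log(1/\epsilon)$. If $\sqrt\ell$ is at most a small multiple of $L/\log(\kappa L)$, the worst-case number of products is of order $\sqrt{\kappa\ell}\,L$. An approximate deflation scheme attains this bound, and no adaptive randomized algorithm improves on it. In particular, no inverse-free method has a uniform linear rate that is independent of the cluster size. In the same setting, with $L$ large compared with $\log\kappa$, applying the deflation projector to a given vector takes order $\sqrt\kappa\,L\min\{\ell,L\}$ products.

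## 1. Introduction

Consider the eigenvalue problem
$$Ax=\lambda Bx,\tag{1}$$
where $A$ and $B$ are real symmetric matrices of order $n$ and $B$ is positive definite. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues. Let the columns of $V$ be $B$-orthonormal eigenvectors for the first $\ell$ of them, and put $\mathcal V=\operatorname{range}(V)$ and $P=VV^TB$. We call $\lambda_1,\dots,\lambda_\ell$ the cluster. It will be well separated from the other eigenvalues, but nothing is assumed about the gaps inside it.

When factorizations are too expensive, (1) has to be solved through products with $A$ and $B$, possibly after a preconditioning congruence. We call any such method inverse-free. Examples are the Krylov subspace method of Golub and Ye [11], its block version [18], and LOBPCG [12]. Liang and Ye [14] proved that the method of [11] retains its convergence properties when computed eigenvectors are deflated by restriction, that is, by projecting with $I-P$. Their rate, like that of [11], depends on the gap to the next eigenvalue and degenerates inside a cluster. They also point out the feature that separates pencils from matrices: the eigenvectors of $(A,B)$ are in general not eigenvectors of $A-\rho B$.

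For a cluster, the natural measure of error is
$$\sin\angle(x,\mathcal V)=\|(I-P)x\|_B/\|x\|_B .$$
It is also the amount by which restriction to the $B$-orthogonal complement of $x$ disturbs the invariant subspace of the remaining eigenvalues. If $B^{-1}$ is available, a polynomial filter reduces this angle to $\epsilon$ in $O(L)$ steps, where $L=\log(1/\epsilon)$, whatever the size of the cluster. The question is whether an inverse-free method can be equally indifferent to the cluster and, if not, what the cluster costs.

Let $\kappa$ bound the condition number of $B$, and call $\sqrt\kappa L$ products one *solve*. Two approaches are known. Block methods iterate on all of $\mathcal V$ and avoid the internal gaps; see [3, 17, 20] for preconditioned iterations and [1, 10] for operation counts. They cost about $\ell$ solves. Alternatively, a polynomial filter can be applied with an accurate inner iteration at every step, as in [9]. This costs about $L$ solves. We know of no earlier bound better than $\min\{\ell,L\}$ solves.

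The recent cluster robustness theory for small-block Lanczos methods [13] concerns a single matrix. So do the lower bounds for eigenvalue problems and linear systems in [4, 8, 19]. For a single matrix, the dependence on $\ell$ studied here does not occur.

In this paper, we show that the answer is $\sqrt\ell$ solves. We work in exact arithmetic, with a fixed relative gap and a rough initial basis of $\mathcal V$, as specified in Section 2. Let $N_{\rm vec}$ be the worst-case number of products needed to find some $x$ with $\sin\angle(x,\mathcal V)\le\epsilon$. Let $N_{\rm proj}$ be the number needed to apply $P$, or equivalently $I-P$, to a given vector with error $\epsilon$. For $\kappa\ge10^4$ and an absolute constant $K$, we prove
$$N_{\rm vec}=\Theta\big(\sqrt{\kappa\ell}\,L\big)\qquad\text{if } L\ge K\sqrt\ell\,\log(\kappa L),\tag{2}$$
$$N_{\rm proj}=\Theta\big(\sqrt\kappa\,L\min\{\ell,L\}\big)\qquad\text{if } L\ge K\log(\kappa L).\tag{3}$$
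The lower bounds hold for all adaptive randomized algorithms. By (2), the size of the cluster acts as a factor multiplying the condition number. By (3), deflating a prescribed vector is harder than producing a vector of the subspace, and for that task the better of the two known approaches is optimal.

The paper is organized as follows. Section 2 describes the model and reviews the known approaches. Section 3 presents the algorithm that attains (2). Section 4 contains three lemmas on adaptive products with random matrices, and Section 5 derives the lower bounds from them. Section 6 gives some concluding remarks.

Throughout, $\|\cdot\|$ and $\operatorname{dist}$ refer to the 2-norm. For a vector or a block of vectors $Y$ we write $\|Y\|_B=\|B^{1/2}Y\|$, and for operators $\|\cdot\|_B$ is the induced norm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Inverse-free Methods and Their Cost

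An *instance* of the class $\mathcal P(\kappa,\ell)$ is a pencil of any order $n>\ell$, together with a block $X_0\in\mathbb R^{n\times\ell}$, such that

- the spectrum of $B$ lies in a known interval $[b_0,\kappa b_0]$ with $b_0>0$;
- $\lambda_1,\dots,\lambda_\ell\in[-1,1]$ and $\lambda_{\ell+1},\dots,\lambda_n\in[2,8]$;
- $X_0^TBX_0=I$ and $\|(I-P)X_0\|_B\le1/4$.

An algorithm is given $X_0$, the parameters, and $0<\epsilon\le1/4$. In one *product* it chooses a vector $y$ and receives $Ay$ and $By$. The choice may be any measurable function of earlier results and a random seed. All other computation is free.

We define $N_{\rm vec}(\kappa,\ell,\epsilon)$ as the least number of products with which some algorithm returns $x\neq0$ satisfying $\sin\angle(x,\mathcal V)\le\epsilon$, with probability at least $1/2$ on every instance. We define $N_{\rm proj}(\kappa,\ell,\epsilon)$ in the same way, except that a vector $b$ is also given and the requirement is $\|x-Pb\|_B\le\epsilon\|b\|_B$. All our upper bounds use deterministic algorithms.

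**Remark 1.** A fixed preconditioner amounts to a congruence, and the results then apply to the transformed pencil. The class also covers the usual situation in which $A$ is positive definite, $\kappa$ bounds its condition number after preconditioning, and $\lambda_n$ is arbitrarily large. If the cluster lies in $[1,9/7]$ and $\lambda_{\ell+1}\ge3/2$, then $(8A-9B,A)$ has the same eigenvectors and its eigenvalues lie in the intervals above. Angles are then measured in the $A$-inner product.

Put $C=B^{-1}A$, which is self-adjoint in the $B$-inner product. For $0<\eta\le1/2$, Chebyshev iteration provides a polynomial $T_\eta$ in $B$, of degree $O(\sqrt\kappa\log(1/\eta))$, with $\|I-T_\eta B\|_B\le\eta$. Write $T=T_{1/100}$.

For a $B$-orthonormal block $X$ with $\ell$ columns, consider the step
$$\Lambda=X^TAX,\qquad X\leftarrow\text{a $B$-orthonormal basis for the range of } X-\tfrac15T(AX-BX\Lambda).\tag{4}$$
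This is a preconditioned subspace iteration of the kind studied in [3]. It uses $O(\ell\sqrt\kappa)$ products. We include a short proof of its convergence.

**Lemma 2.1.** *If $s=\|(I-P)X\|_B\le1/4$, then $\|CX-X\Lambda\|_B\le16s$, and step (4) reduces $s$ to at most $0.93s$.*

*Proof.* Let $\Pi=XX^TB$ and $R=CX-X\Lambda=(I-\Pi)CX$. We have $\|\Pi-P\|_B=s$ and
$$(I-\Pi)C\Pi=(I-\Pi)C(\Pi-P)+(P-\Pi)CP,$$
which gives $\|R\|_B\le16s$. The spectrum of $\Lambda$ lies in $[-1,1+7s^2]$. Hence
$$(I-P)(X-\tfrac15R)=\tfrac15\big[(5I-C)(I-P)X+(I-P)X\Lambda\big]$$
has norm at most $(4+7s^2)s/5\le0.8875s$. Since $X^TBR=0$, the singular values of $B^{1/2}(X-R/5)$ are at least one. Replacing $R$ by $TBR$ changes $X-R/5$ by at most $0.032s\le0.008$. The new value of $s$ is therefore at most $0.9195s/0.992\le0.93s$. □

The next statement records the cost of the two known approaches.

**Proposition 2.2.** *Both $N_{\rm proj}$ and $N_{\rm vec}$ are $O(\sqrt\kappa\,L\min\{\ell,L\})$.*

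*Proof.* After $O(L)$ steps (4) we have $\|\Pi-P\|_B\le\epsilon$. This gives the bound $O(\sqrt\kappa L\ell)$.

Next, some polynomial $\phi$ of degree $O(L)$ is within $\epsilon/2$ of $1$ on $[-1,1]$ and of $0$ on $[2,8]$. Since it is bounded on $[-1,1]$, its coefficients are at most $e^{O(L)}$. Thus $\|\phi(T_\eta A)-P\|_B\le\epsilon$ for some $\eta=e^{-O(L)}$, and applying $\phi(T_\eta A)$ takes $O(\sqrt\kappa L^2)$ products.

For $N_{\rm vec}$, project a column of $X_0$ with tolerance $\epsilon/2$. □

## 3. Inverse Iteration with Approximate Deflation

A block method computes all $\ell$ vectors to full accuracy. We compute them to only a fraction $1/\sqrt\ell$ of the required digits. This is enough to place a shift very close to $\lambda_1$ and to deflate the cluster from the shifted linear system. About $\sqrt\ell$ steps of inverse iteration on one vector then supply the remaining digits. The preconditioner below has the two-level form familiar from deflated and balancing methods [15, 16].

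---

**Algorithm 3.1** Inverse iteration with approximate deflation

1. Set $r=\lceil\sqrt\ell\,\rceil$, $\delta=\epsilon^{1/r}/4$ and $\eta=4^{-r-1}\epsilon$.
2. Starting from $X_0$, perform $\lceil14\log(4/\delta)\rceil$ steps (4) to obtain $X$.
3. Find the smallest eigenvalue $\theta$ of $\Lambda=X^TAX$ and a unit eigenvector $h$. Set $x_0=Xh$ and $\mu=\theta-2\delta$.
4. With $\Pi=XX^TB$, define $M=X(\Lambda-\mu I)^{-1}X^T+(I-\Pi)T(I-\Pi)^T$.
5. For $j=1,\dots,r$, solve $(A-\mu B)x_j=2\delta Bx_{j-1}$ to relative error $\eta$ in the $B$-norm, by conjugate gradients preconditioned with $M$.
6. Return $x_r$.

---

**Theorem 3.1.** *On every instance of $\mathcal P(\kappa,\ell)$, Algorithm 3.1 returns a vector with $\sin\angle(x_r,\mathcal V)\le\epsilon$ after $O(\sqrt\kappa(\sqrt\ell L+\ell))$ products. Consequently,*
$$N_{\rm vec}=O\big(\sqrt\kappa\,L\min\{\sqrt\ell,L\}\big).$$

*Proof.* By Lemma 2.1, line 2 gives $s\le\delta/16$. Hence
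$$\hat C=\Pi C\Pi+(I-\Pi)C(I-\Pi)$$
satisfies $\|C-\hat C\|_B\le\delta$. Since $-1\le\theta\le1+7s^2$, we have $-3/2\le\mu\le1$.

On the range of $\Pi$, the operator $\hat C-\mu I$ is represented by $\Lambda-\mu I\ge2\delta I$. On the range of $I-\Pi$, its spectrum lies in $[2-3s^2-\mu,\,8-\mu]\subset[0.9,9.5]$. In the $B$-inner product, therefore,
$$\delta I\le\tfrac12(\hat C-\mu I)\le C-\mu I\le\tfrac32(\hat C-\mu I).$$
The operator $MB$ inverts $\hat C-\mu I$ on the range of $\Pi$ and is within $1/100$ of the identity on the range of $I-\Pi$. So the eigenvalues of $M(A-\mu B)$ lie in $[0.4,15]$. Each system in line 5 thus needs $O(\log(1/(\eta\delta)))=O(L+r)$ iterations of $O(\sqrt\kappa)$ products. The total is
$$O\big(\sqrt\kappa\,[\ell(1+L/r)+r(L+r)]\big)=O\big(\sqrt\kappa(\sqrt\ell L+\ell)\big).$$

Let $\Gamma=2\delta(C-\mu I)^{-1}$, so that $\|\Gamma\|_B\le2$. Jensen's inequality gives
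$$\|\Gamma^rx_0\|_B\ge x_0^TB\Gamma^rx_0\ge\big(2\delta/(\theta-\mu)\big)^r=1.$$
Since $\lambda_{\ell+1}-\mu\ge1$, we also have $\|(I-P)\Gamma^rx_0\|_B\le(2\delta)^r\le\epsilon/2$. The inexact solves contribute
$$\|x_r-\Gamma^rx_0\|_B\le2^r\big((1+\eta)^r-1\big)\le4^r\eta=\epsilon/4.$$
Hence $\sin\angle(x_r,\mathcal V)\le(3\epsilon/4)/(1-\epsilon/4)\le\epsilon$. This proves the last assertion for $\ell\le L^2$. For $\ell>L^2$ it follows from Proposition 2.2. □

## 4. Adaptive Products with Random Matrices

We use the standard conditioning principle of [4, 8, 19]. After adaptively chosen linear measurements, a Gaussian matrix has its original law conditioned on the affine space of matrices consistent with the results. In particular, if the entries are independent and identically distributed, the block orthogonal to all left and right test vectors keeps its Gaussian law. Similarly, a Haar orthogonal matrix $Z$ that has been revealed on a subspace $\mathcal D$ is a uniformly distributed isometry from $\mathcal D^\perp$ to $(Z\mathcal D)^\perp$.

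The first lemma says that the digits gained for independent right-hand sides must be paid for separately. We write $\operatorname{vol}$ for the square root of the Gram determinant.

**Lemma 4.1.** *Let $0<\nu\le1/20$ and $d=(1-\nu)^2p$. Let $W\in\mathbb R^{p\times d}$ and $F\in\mathbb R^{d\times\ell}$ have independent $\mathcal N(0,1/p)$ entries. A deterministic procedure is given $F$ and adaptively forms at most $N$ vectors $Wy$ and at most $2N$ vectors $W^Tz$. Let $\mathcal R$ be the span of the latter, and put $m=\ell+2N$.*

*There is an absolute constant $c>0$ such that, if $cp\nu^2\ge m^2$, then outside an event of probability $8m\exp(-cp\nu^2/m)$,*
$$\prod_{j=1}^k\operatorname{dist}(Fu_j,\mathcal R)\ \ge\ \nu^ke^{-5\nu m}\operatorname{vol}(u_1,\dots,u_k)\tag{5}$$
*for all $k$ and all $u_1,\dots,u_k\in\mathbb R^\ell$.*

*Proof.* By orthogonalizing and adding test vectors, we may assume that the test vectors form matrices $Y=[y_1,\dots,y_N]$ and $Z=[z_1,\dots,z_{2N}]$ with orthonormal columns. Let $g_s$ be the component of $Wy_s$ orthogonal to the $z$'s used earlier. Let $h_t$ be the component of $W^Tz_t$ orthogonal to the $y$'s used earlier. Conditionally on the past, each of these vectors is $\mathcal N(0,I/p)$ on the corresponding orthogonal complement.

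Put $M_g=[g_1,\dots,g_N]$ and $M_h=[F,h_1,\dots,h_{2N}]$. If $y_s$ precedes $z_t$, then $y_s^TW^Tz_t=g_s^Tz_t$. Otherwise $g_s^Tz_t=0$. Therefore
$$\Phi:=[F,\,W^TZ]=M_h+[0,\,YM_g^TZ].\tag{6}$$

Orthogonalize each column of $M_h$ against the earlier columns and the earlier $y$'s, and normalize it. The resulting matrix $Q$ has orthonormal columns. Moreover, $Q^T\Phi$ is upper triangular and has the same diagonal as $Q^TM_h$.

In this orthogonalization, the removed part of a column is conditionally Gaussian in dimension at most $m$. The remaining part is conditionally Gaussian in dimension between $d-2m$ and $d$. Put $q=1-\nu$. By Gaussian concentration of the norm, each column of $M_h-qQ$ has norm at most $\nu/(2\sqrt m)$, except with probability $4\exp(-cp\nu^2/m)$. In the same way, each $g_s$ is within $\nu/(2\sqrt m)$ of its normalized Gram–Schmidt vector. Outside an event of the stated probability, therefore,
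$$\|M_h-qQ\|\le\nu/2,\qquad\|M_g\|\le1+\nu/2.$$

By (6), we can then write $Q^T\Phi=(1+\nu)(\rho I+J)$ with $\rho=q/(1+\nu)$. Here $J$ is upper triangular, $\|J\|\le1$ and $|J_{ii}|\le\nu$. Define
$$\Psi=(I+\rho J)^{-1}(\rho I+J).$$
The two factors commute, and
$$\|(I+\rho J)w\|^2-\|(\rho I+J)w\|^2=(1-\rho^2)(\|w\|^2-\|Jw\|^2)\ge0.$$
Thus $\|\Psi\|\le1$. The diagonal entries of the triangular matrix $\Psi$ are at least $1-4\nu\ge e^{-5\nu}$. Hence the product of any $k$ of its singular values is at least $\det\Psi\ge e^{-5\nu m}$. Also $\|\Psi w\|\le\nu^{-1}\|\Phi w\|$, because $1-\rho\ge\nu$.

Choose $w_j=(u_j,c_j)\in\mathbb R^m$ with $\|\Phi w_j\|=\operatorname{dist}(Fu_j,\mathcal R)$. Hadamard's inequality gives
$$\nu^{-k}\prod_j\|\Phi w_j\|\ge\operatorname{vol}(\Psi w_1,\dots,\Psi w_k)\ge e^{-5\nu m}\operatorname{vol}(w_1,\dots,w_k).$$
The last volume is at least $\operatorname{vol}(u_1,\dots,u_k)$. □

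The second lemma provides a matrix for which no eigenvector can be found cheaply. Its proof uses an adaptive form of the factorization of characteristic polynomials in [2], and a triangularization argument of Davies and Simon [6].

**Lemma 4.2.** *Let $H=Z+Z^T$, where $Z$ is Haar distributed on the orthogonal group of order $\ell$. A randomized procedure adaptively multiplies $H$ by at most $\ell/16$ vectors, whose span is $\mathcal U$. There is an absolute constant $c>0$ such that, with probability at least $0.99$,*
$$\|(H-\lambda I)u\|\ge c\,\ell^{-8}\|u\|\qquad\text{for all }u\in\mathcal U,\ \lambda\in\mathbb R.\tag{7}$$

*Proof.* We may assume $\ell\ge16$ and fix the seed. For each test vector $u$, reveal both $Zu$ and $Z^Tu$. At any time $Z$ is known on a subspace $\mathcal D$ of dimension at most $\ell/8$. Let $J$ equal $Z$ on $\mathcal D$ and zero on $\mathcal D^\perp$, and put $f(z)=\det(I-zJ)$. Initially $f=1$.

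Fix $z$ with $|z|=1$. An informative product with $Z$ replaces $J$ by $J+gy^T$, where $y\in\mathcal D^\perp$ is a chosen unit vector and $g$ is uniform on the unit sphere of $(Z\mathcal D)^\perp$. This multiplies $f(z)$ by $1-w$, where
$$w=zy^T(I-zJ)^{-1}g.$$
For any complex $g\perp Z\mathcal D$, the vector $v=(I-zJ)^{-1}g$ satisfies $v=g+zJv$, so $\|v\|^2=\|g\|^2+\|Jv\|^2$. Its component orthogonal to $\mathcal D$ therefore has norm $\|g\|$. Thus $w$ is a linear functional of $g$ of norm at most one.

Let $\ell'=\ell-\dim\mathcal D\ge14$, and let $g_1$ be a coordinate of a uniform unit vector in $\mathbb R^{\ell'}$. Then $\mathbb E|1-w|^2\le1+1/\ell'$. Using $|1-w|\ge1-\operatorname{Re}w$ and the symmetry of $g$, we also get
$$\mathbb E|1-w|^{-2}\le\mathbb E\frac{1+g_1^2}{(1-g_1^2)^2}\le\mathbb E(1-g_1^2)^{-3}=\frac{(\ell'-2)(\ell'-4)(\ell'-6)}{(\ell'-3)(\ell'-5)(\ell'-7)}=1+O(1/\ell).$$
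In particular, $I-zJ$ stays invertible almost surely. Products with $Z^T$ are treated by transposition.

At the end, therefore, $\mathbb E(|f(z)|^2+|f(z)|^{-2})=O(1)$. By Fubini's theorem and Markov's inequality, with probability at least $0.99$,
$$\int_{|z|=1}\big(|f|^2+|f|^{-2}\big)\,|dz|=O(1).\tag{8}$$

Assume (8). The moduli of the coefficients of $f$ sum to $O(\ell^{1/2})$, so $|f'|=O(\ell^{3/2})$ on the circle. If $s$ is the minimum of $|f|$ there, then $|f|\le2s$ on an arc of length at least a constant times $s\ell^{-3/2}$. Hence (8) gives $1/s=O(\ell^{3/2})$.

Let $\zeta$ be an eigenvalue of $J$. Since $|\zeta|\le1$, the polynomial $f(z)/(1-\zeta z)$ has coefficients $O(\ell^{1/2})$. It follows that $|1-\zeta z|^{-1}=O(\ell^3)$ on the circle.

The matrix $R=(I-zJ)^{-1}$ satisfies $R+R^*\ge0$, because $\|J\|\le1$. In a Schur basis it is triangular with diagonal entries $O(\ell^3)$. Positivity of $R+R^*$ then makes all its entries $O(\ell^3)$, so $\|R\|=O(\ell^4)$. Thus, for an absolute $c'>0$,
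$$\|(I-zZ)v\|\ge c'\ell^{-4}\|v\|$$
for all $|z|=1$ and all $v$ in the complexification of $\mathcal D$.

If $u\in\mathcal U$, then both $u$ and $Z^Tu$ belong to $\mathcal D$. For $\lambda=z+\bar z$ we have
$$(H-\lambda I)u=(I-zZ)(I-\bar zZ)Z^Tu.$$
Applying the last inequality twice proves (7) for $|\lambda|\le2$. Since $\|H\|\le2$, the residual only increases as $\lambda$ leaves this interval. □

The third lemma hides a small matrix behind a large one. Fix $\xi>0$, a matrix $U\in\mathbb R^{p\times\ell}$ with $\sigma_{\min}(U)>\xi$, and a symmetric $H\in\mathbb R^{\ell\times\ell}$. Let $\Delta$ be a standard Gaussian element of the space of symmetric $p\times p$ matrices with the Frobenius inner product. A deterministic procedure is given
$$E=\xi^3H-U^T\Delta U\tag{9}$$
and adaptively asks for $\Delta w_1,\dots,\Delta w_N$.

We associate subspaces $\mathcal U_t\subset\mathbb R^\ell$ with the procedure. Start with $\mathcal U=\mathcal U_0=\{0\}$. After $w_t$ is chosen, keep adjoining to $\mathcal U$ a unit vector $u\perp\mathcal U$ with
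$$\operatorname{dist}\big(Uu,\ \operatorname{span}\{w_1,\dots,w_t\}+U\mathcal U\big)\le\xi,\tag{10}$$
selected by a fixed measurable rule, until there is none. Call the result $\mathcal U_t$, and put $\mathcal L_t=\operatorname{span}\{w_1,\dots,w_t\}+U\mathcal U_t$. Then
$$\operatorname{dist}(Uu,\mathcal L_t)\ge\xi\operatorname{dist}(u,\mathcal U_t)\qquad(u\in\mathbb R^\ell,\ 0\le t\le N).\tag{11}$$

**Lemma 4.3.** *There is a randomized simulator that generates a record $(E,\Delta|_{\mathcal L_1},\dots,\Delta|_{\mathcal L_N})$ and accesses $H$ only by multiplying it with the vectors adjoined in (10). For each $H$, the simulated and true records have total variation distance at most $(N+1)\xi\|H\|_F$.*

*Proof.* Let $Q_t$ be the orthogonal projector onto $\mathcal U_t^\perp$. The matrix $H_t=H-Q_tHQ_t$ is determined by the action of $H$ on $\mathcal U_t$.

Let $U_t$ be obtained by projecting the columns of $U$ onto $\mathcal L_t^\perp$. By (11), its kernel is $\mathcal U_t$ and its pseudoinverse satisfies $\|U_t^+\|\le1/\xi$. Hence $\Xi_t=\xi^3(U_t^+)^THU_t^+$ satisfies
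$$\Xi_t\mathcal L_t=\{0\},\qquad U^T\Xi_tU=\xi^3(H-H_t),\qquad\|\Xi_t\|_F\le\xi\|H\|_F.$$

The simulator draws $E$ from the law of $-U^T\Delta U$. The true value is $-U^T(\Delta-\Xi_0)U$, so the two laws are at distance at most $\|\Xi_0\|_F$.

Suppose the records agree before step $t$. The true conditional law of $\Delta$ is the standard Gaussian conditioned on the affine space $\mathcal E$ given by $U^T\Delta U=\xi^3H-E$ and the recorded values on $\mathcal L_{t-1}$. The simulator draws $\Delta|_{\mathcal L_t}$ using the same conditions with $H_t$ in place of $H$. Its affine space is $\mathcal E-\Xi_t$.

Translating the simulator's Gaussian by $\Xi_t$ does not change the restriction to $\mathcal L_t$. The translated law is a Gaussian on $\mathcal E$ with the true covariance and with mean within $\|\Xi_t\|_F$ of the true mean. So the next entries of the two records can be coupled to agree except with probability $\|\Xi_t\|_F$. Summing over $t=0,\dots,N$ completes the proof. □

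## 5. Analysis of Lower Bounds

We construct a pencil with three diagonal blocks. The first carries the cluster. The second makes every accurately known direction of the invariant subspace expensive. The third forces an algorithm that knows one vector of the subspace to know part of the Lanczos sequence of that vector. The algorithm must then either compute $\sqrt\ell$ Lanczos vectors accurately, or find a vector whose sequence nearly terminates earlier. In the second case it has found an eigenvector inside the cluster, which requires order $\ell$ directions, each to order $L/\sqrt\ell$ digits.

In this section we divide $A$ by $4$, so that the spectral intervals become $[-\frac14,\frac14]$ and $[\frac12,2]$. Let $\kappa\ge10^4$. Fix integers $1\le r\le L$ and $1\le\ell\le L^2$, a number $\xi$, and a deterministic algorithm that makes $N$ products on every input. Assume
$$\epsilon^{1/100}\le\xi\le(\kappa L)^{-K/200},\qquad m:=\ell+2N\le10^{-6}\sqrt\kappa\,rL.\tag{12}$$
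We write $\widetilde O(t)$ for a quantity of norm at most $(\kappa L)^ct$, where $c$ is absolute and independent of $K$. The constant $K$ is chosen last, so large that $\xi^{1/2}$ times each of these finitely many factors is as small as required.

Take $W$ and $F$ as in Lemma 4.1, with $p=\lceil(\kappa L)^{10}\rceil$ and with $d$ chosen so that $4/\sqrt\kappa\le\nu\le5/\sqrt\kappa$. Take an independent $\Delta$ as in Lemma 4.3. Define
$$B_0=W^TW,\qquad A_0=W^T(I+\xi^4\Delta)W,$$
$$A_1=\begin{pmatrix}D&\xi F^T\\ \xi F&A_0\end{pmatrix},\qquad B_1=\begin{pmatrix}I_\ell&0\\0&B_0\end{pmatrix}.$$
The symmetric matrix $D$ will be specified later. It may depend on $W,F,\Delta$, and its entries will lie in $\xi^{10}\mathbb Z$.

For $0\le j\le r$, let $\mu_j=\frac32+\frac j{4r}$. Let $G_j\in\mathbb R^{(N+1)\times(\ell+d)}$ have standard normal entries, independent of each other and of $(W,F,\Delta,D)$. Stack the $G_j$ into a matrix $G$, and put
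$$A=\begin{pmatrix}A_1&\sqrt\epsilon\,G^T\\ \sqrt\epsilon\,G&\operatorname{diag}(\mu_jI_{N+1})\end{pmatrix},\qquad B=\begin{pmatrix}B_1&0\\0&I\end{pmatrix}.\tag{13}$$
The order is $n\le2(\kappa L)^{10}$. Let $X_0$ consist of the first $\ell$ coordinate vectors.

The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [5]. Together with crude Frobenius norm bounds, this shows that with probability at least $0.99$,
$$\sigma_i(W)\in[\nu/2,2],\qquad\sigma_i(F)\in[1/2,2],\qquad\|\Delta\|\le p,\qquad\|G\|\le p.\tag{14}$$
Our choices of $D$ will satisfy $\|D\|\le1/5$ whenever the first three conditions hold.

Under (14), the spectrum of $B$ lies in $[4/\kappa,4]$, and
$$A=\operatorname{diag}(D,B_0,\mu_0I,\dots,\mu_rI)+\widetilde O(\xi).$$
By Weyl's inequality and the $\sin\theta$ theorem [7], (13) is an instance of $\mathcal P(\kappa,\ell)$.

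Let $C_1=B_1^{-1}A_1$. It has $\ell$ eigenvalues in $[-\frac14,\frac14]$, and the others are $1+\widetilde O(\xi)$. Let $\mathcal V_1$ and $P_1$ be the invariant subspace and spectral projector of the first group. The same perturbation theorems give
$$P=\operatorname{diag}(P_1,0)+\widetilde O(\sqrt\epsilon),\qquad\|u\|\ge\tfrac12\|v\|_{B_1}\quad\text{for }v=(u,y)\in\mathcal V_1.\tag{15}$$

Let $\mathcal S\subset\mathbb R^{\ell+d}$ be spanned by the leading $\ell+d$ components of the algorithm's test vectors. Let $\mathcal Y$ be the projection of $\mathcal S$ onto the last $d$ coordinates. The next lemma limits what $\mathcal S$ can contain, and the one after it shows what $\mathcal S$ must contain.

**Lemma 5.1.** *With probability at least $0.98$, (14) holds and (5) holds with $\mathcal R=A_0\mathcal Y+B_0\mathcal Y$. In that event, there are no $r$ vectors $v_j\in\mathcal V_1$, orthonormal in the $B_1$-inner product, such that all $v_j$ and $C_1v_j$ are within $\epsilon^{1/4}$ of $\mathcal S$.*

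*Proof.* Fix $\Delta$ and $G$, and replace $D$ by a fixed matrix. Given $F$, a product with (13) can be formed from one product with $W$ and two with $W^T$. By Lemma 4.1, (5) fails with probability at most $e^{-L^7}$.

There are at most $(3\xi^{-10})^{\ell^2}\le e^{L^5}$ matrices of norm at most $1/5$ with entries in $\xi^{10}\mathbb Z$. A union bound gives (5) for all of them simultaneously, and hence for the actual $D$. This proves the first assertion.

Suppose that vectors $v_j=(u_j,y_j)$ as in the statement exist, and write $C_1v_j=(u_j',y_j')$. The second block row of $A_1v_j=B_1C_1v_j$ reads
$$\xi Fu_j=B_0y_j'-A_0y_j.$$
Since $\|B_0\|\le4$ and $\|A_0\|\le5$, we get $\operatorname{dist}(Fu_j,\mathcal R)\le9\epsilon^{1/4}/\xi$. By (15), the $u_j$ have volume at least $2^{-r}$. So (5) gives
$$e^{-5\nu m}\le\big(18\epsilon^{1/4}/(\xi\nu)\big)^r\le\epsilon^{r/5}.$$
This means $m\ge\sqrt\kappa\,rL/125$, contrary to (12). □

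**Lemma 5.2.** *Let $\omega(t)=\prod_{j=0}^r(\mu_j-t)$. Outside an event of probability $0.01$, the following holds. Suppose that (14) is satisfied and that the output $x$, normalized by $\|x\|_B=1$, has $\sin\angle(x,\mathcal V)\le2\epsilon$. Then $x=(\hat x,0)+\widetilde O(\sqrt\epsilon)$ for some $\hat x\in\mathcal V_1$, and*
$$\operatorname{dist}\big(\pi(C_1)\,\omega(C_1)^{-1}\hat x,\ \mathcal S\big)=\widetilde O\big((16e)^r\sqrt\epsilon\big)\tag{16}$$
*for every monic polynomial $\pi$ of degree at most $r$ with all roots in $[-\frac14,\frac14]$.*

*Proof.* Condition on $W,F,\Delta,D$, with the first three conditions of (14) satisfied. For each product, reveal separately all the products with $G_j$ and $G_j^T$ that occur in it. These data determine $\mathcal S$ and the output $x=(x',x_0'',\dots,x_r'')$.

Choose a unit vector $a_j\in\mathbb R^{N+1}$ orthogonal to the $N$ vectors to which $G_j^T$ was applied. Put
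$$s_j=(\mu_jI-C_1)^{-1}x',\qquad w_j'=\sqrt\epsilon\,(\mu_jB_1-A_1)^{-1}G_j^Ta_j.$$
Let $w_j$ have leading part $w_j'$, the vector $a_j$ in the block belonging to $\mu_j$, and zeros elsewhere. Then
$$w_j^TBx=\sqrt\epsilon\,a_j^TG_js_j+a_j^Tx_j''.$$
Given the revealed data, this is a normal variable with standard deviation $\sqrt\epsilon\operatorname{dist}(s_j,\mathcal S)$. Outside an event of probability $0.01$, therefore,
$$\sqrt\epsilon\operatorname{dist}(s_j,\mathcal S)\le100(r+1)\,|w_j^TBx|\qquad(0\le j\le r).\tag{17}$$

Under (14), we have $(A-\mu_jB)w_j=(0,\sqrt\epsilon\,Gw_j')=\widetilde O(\epsilon)$. Since $\mu_j$ is separated from the cluster, $Pw_j=\widetilde O(\epsilon)$. If $\sin\angle(x,\mathcal V)\le2\epsilon$, it follows that
$$w_j^TBx=(Pw_j)^TBx+w_j^TB(I-P)x=\widetilde O(\epsilon).$$
Put $\hat x=P_1x'$. By (15), $x=(\hat x,0)+\widetilde O(\sqrt\epsilon)$. Hence (17) yields
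$$\operatorname{dist}\big((\mu_jI-C_1)^{-1}\hat x,\ \mathcal S\big)=\widetilde O(\sqrt\epsilon).$$

Finally,
$$\frac{\pi(t)}{\omega(t)}=\sum_{j=0}^r\frac{\pi(\mu_j)}{\prod_{i\ne j}(\mu_i-\mu_j)}\,\frac1{\mu_j-t}.$$
Since $|\pi(\mu_j)|\le2^r$, the moduli of the coefficients sum to at most $2^r(4r)^r2^r/r!\le(16e)^r$. This proves (16). □

We now prove the main lower bound.

**Theorem 5.3.** *There are absolute constants $c,K>0$ such that, for $\kappa\ge10^4$, $\ell\ge1$ and $L\ge K\sqrt\ell\log(\kappa L)$,*
$$N_{\rm vec}(\kappa,\ell,\epsilon)\ge c\sqrt{\kappa\ell}\,L.$$
*The bound already holds for pencils of order at most $2(\kappa L)^{10}$.*

*Proof.* Take
$$r=\lceil\sqrt\ell\,\rceil,\qquad\xi=\epsilon^{1/(100r)},\qquad N=\lfloor10^{-7}\sqrt\kappa\,rL\rfloor.$$
Then (12) holds if $K$ is large. We show that every deterministic algorithm with $N$ products succeeds on (13) with probability at most $0.1$. Since (13) belongs to the class with probability at least $0.99$, averaging over the seed then proves the theorem.

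*Choice of $D$.* Let $U=WB_0^{-1}F$. Then $W^TU=F$, and under (14) the singular values of $U$ lie in $[1/4,4/\nu]$. Take an independent $H$ as in Lemma 4.2, and define $E$ by (9). Let $D$ be $\xi^2U^TU+\xi^6E$ with its entries rounded to $\xi^{10}\mathbb Z$. Under the first three conditions of (14), we have $D=\widetilde O(\xi^2)$ and
$$F^TA_0^{-1}F=U^TU-\xi^4U^T\Delta U+\widetilde O(\xi^8).$$
Therefore
$$D-\xi^2F^TA_0^{-1}F=\xi^9H+\widetilde O(\xi^{10}).\tag{18}$$

*The algorithm sees little of $H$.* Condition on $W,F,G$, with $W$ and $F$ satisfying (14). The algorithm can then be run from $E$ and the products $\Delta w_t$, where $w_t=Wy_t$ and $y_t\in\mathbb R^d$ is the second block of its $t$-th test vector. Let $\mathcal U_N$ be the subspace defined by (10).

Apply Lemma 4.2 to the simulator of Lemma 4.3, stopped if it needs more than $\ell/16$ products with $H$. The total variation error is $\widetilde O(\xi)\le0.01$. So, outside an event of probability $0.02$, either $\dim\mathcal U_N>\ell/16$ or (7) holds on $\mathcal U_N$. From now on we exclude this event and those of Lemmas 5.1 and 5.2. Their total probability is below $0.1$.

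Let $u_1,\dots,u_k$ be the orthonormal vectors adjoined in (10). For each $j$ there is $\tilde u_j\in u_j+\operatorname{span}\{u_1,\dots,u_{j-1}\}$ with $\operatorname{dist}(U\tilde u_j,W\mathcal Y)\le\xi$. Multiplying by $W^T$ gives $\operatorname{dist}(F\tilde u_j,\mathcal R)\le2\xi$. The $\tilde u_j$ have volume one, so (5) yields
$$e^{-5\nu m}\le(2\xi/\nu)^k\le\xi^{k/2}.$$
Hence $k\le1000\,\nu mr/L\le r^2/200<\ell/16$. Thus (7) holds on $\mathcal U_N$.

*No approximate eigenvector has been found.* We claim that there are no $v=(u,y)\in\mathcal V_1$ and $|\lambda|\le1/4$ with
$$\|v\|_{B_1}=1,\qquad\operatorname{dist}(v,\mathcal S)\le\epsilon^{1/4},\qquad\|(C_1-\lambda I)v\|_{B_1}\le\xi^{10}.\tag{19}$$
Suppose otherwise. Since $A_0-\lambda B_0\ge B_0/2$, the second block row of the residual gives
$$y=-\xi A_0^{-1}Fu+\widetilde O(\xi|\lambda|+\xi^{10}).$$
Substituting into the first block row and using (18), we obtain
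$$(\xi^9H-\lambda I)u=\widetilde O(\xi^2|\lambda|+\xi^{10}).$$
Since $\|u\|\ge1/2$, this implies $|\lambda|=O(\xi^9)$, and then
$$(H-\xi^{-9}\lambda I)u=\widetilde O(\xi).$$

The formula for $y$ also gives $Wy=-\xi Uu+\widetilde O(\xi^5)$. As $\operatorname{dist}(y,\mathcal Y)\le\epsilon^{1/4}\le\xi^{25}$, we have $\operatorname{dist}(Uu,W\mathcal Y)=\widetilde O(\xi^4)$. By (11), $\operatorname{dist}(u,\mathcal U_N)=\widetilde O(\xi^3)$. The projection of $u$ onto $\mathcal U_N$ thus has norm at least $1/4$ and residual $\widetilde O(\xi)$ for $H$. For large $K$ this contradicts (7), which proves the claim.

*A successful output has a long Lanczos sequence.* Suppose the algorithm succeeds, and take $\hat x$ from Lemma 5.2. The vector $\omega(C_1)^{-1}\hat x\in\mathcal V_1$ has $B_1$-norm at least $2^{-r-2}$. Normalize it to obtain $v_0$.

Run the Lanczos process for $C_1$ from $v_0$ in the $B_1$-inner product, with off-diagonal coefficients $\beta_1,\beta_2,\dots$. As long as it has not terminated,
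$$v_i=\frac{\pi_i(C_1)v_0}{\beta_1\cdots\beta_i}\in\mathcal V_1,$$
where $\pi_i$ is monic of degree $i$ with roots in $[-\frac14,\frac14]$.

Let $0\le j\le r$ and assume that $\beta_1,\dots,\beta_j>\xi^{10}$. By (16), for $i\le j$,
$$\operatorname{dist}(v_i,\mathcal S)=\widetilde O\big((32e)^r\xi^{-10r}\sqrt\epsilon\big)=\widetilde O(\epsilon^{0.39}).$$
So every vector of $\operatorname{span}\{v_0,\dots,v_j\}$ with $B_1$-norm at most one is within $\epsilon^{1/4}$ of $\mathcal S$. A normalized Ritz vector from this space has residual at most $\beta_{j+1}$. Since (19) is impossible, $\beta_{j+1}>\xi^{10}$.

By induction, $v_0,\dots,v_r$ exist, and $v_j$ and $C_1v_j$ are within $\epsilon^{1/4}$ of $\mathcal S$ for $0\le j<r$. This contradicts Lemma 5.1. The algorithm can therefore succeed only in the excluded events. □

When the vector to be projected is prescribed, we can give it a long Lanczos sequence directly.

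**Theorem 5.4.** *There are absolute constants $c,K>0$ such that, for $\kappa\ge10^4$, $\ell\ge1$ and $L\ge K\log(\kappa L)$,*
$$N_{\rm proj}(\kappa,\ell,\epsilon)\ge c\sqrt\kappa\,L\min\{\ell,L\}.$$

*Proof.* Let $r=\min\{\ell,\lfloor L/100\rfloor\}$. It suffices to treat $\ell=r$, because the cluster can be enlarged by known decoupled coordinates on which $A=0$, $B=I$ and $b=0$.

Take $\xi=\epsilon^{1/100}$ and $N=\lfloor10^{-7}\sqrt\kappa\,rL\rfloor$, so that (12) holds. Let $D$ be $\operatorname{diag}(j/(8r))_{j=1}^r$ rounded to $\xi^{10}\mathbb Z$. Let $b=r^{-1/2}(e_1+\dots+e_r)$, where the $e_j$ are coordinate vectors. Exclude the exceptional events of Lemmas 5.1 and 5.2.

The cluster eigenvalues of $(A_1,B_1)$ are $\theta_j=j/(8r)+\widetilde O(\xi)$. Their $B_1$-orthonormal eigenvectors can be chosen as $v_j=e_j+\widetilde O(\xi)$. A successful output satisfies $x=b+\widetilde O(\xi)$ and $\sin\angle(x,\mathcal V)\le2\epsilon$. Thus the vector $\hat x$ of Lemma 5.2 has coefficient at least $1/(2\sqrt r)$ on each $v_j$.

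For $\pi(t)=\prod_{i\ne j}(t-\theta_i)$ we have
$$|\pi(\theta_j)|\ge\frac{(j-1)!\,(r-j)!}{(16r)^{r-1}}\ge(32e)^{-r},\qquad|\omega(\theta_j)|\le2^{r+1}.$$
The vector $\pi(C_1)\omega(C_1)^{-1}\hat x$ is a multiple of $v_j$. So (16) gives
$$\operatorname{dist}(v_j,\mathcal S)=\widetilde O(e^{9r}\sqrt\epsilon)\le\epsilon^{1/4}.$$
The same bound holds for $C_1v_j=\theta_jv_j$, contrary to Lemma 5.1. Every deterministic algorithm therefore succeeds with probability at most $0.03$, and averaging over the seed completes the proof. □

Theorems 3.1 and 5.3 prove (2). Proposition 2.2 and Theorem 5.4 prove (3).

To restate (2) in terms of convergence rates, call $\alpha>0$ a *uniform rate* for $\mathcal P(\kappa,\ell)$ if some algorithm, given any budget of $N$ products, achieves
$$\sin\angle(x,\mathcal V)\le\gamma\,n^{\gamma}e^{-\alpha N}$$
with probability at least $1/2$ on every instance. Here $\gamma$ may depend arbitrarily on $\kappa$ and $\ell$.

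**Corollary 5.5.** *Let $\kappa\ge10^4$.*

1. *For every $\ell\ge1$, the supremum of the uniform rates is $\Theta(1/\sqrt{\kappa\ell})$.*
2. *If $L\ge K\log(\kappa L)$, then for absolute constants $c,c'>0$,*
$$c\,\frac{\sqrt\kappa\,L^2}{\log(\kappa L)}\le\sup_\ell N_{\rm vec}(\kappa,\ell,\epsilon)\le c'\sqrt\kappa\,L^2.$$

*Proof.* Algorithm 3.1, with $\epsilon$ chosen according to the budget, has a uniform rate of the stated order. Conversely, a uniform rate $\alpha$ solves all instances of order at most $2(\kappa L)^{10}$ with $(1+o(1))L/\alpha$ products as $L\to\infty$. Theorem 5.3 then gives $\alpha=O(1/\sqrt{\kappa\ell})$.

For the second assertion, use Proposition 2.2, and Theorem 5.3 with $\ell=\lfloor(L/(K\log(\kappa L)))^2\rfloor$. □

**Remark 2.** The pencils in Theorem 5.3 depend on $\epsilon$: their cluster lies in an interval of length $\epsilon^{\Theta(1/\sqrt\ell)}$. The theorem limits bounds that are uniform over the internal gaps. It does not exclude faster asymptotic convergence on a fixed pencil once its cluster has been resolved.

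## 6. Concluding Remarks

For a fixed relative gap, a rough initial basis and sufficiently high accuracy, one vector of an $\ell$-dimensional cluster subspace costs an inverse-free method order $\sqrt\ell$ solves in the worst case. Deflating a given vector against that subspace costs order $\min\{\ell,L\}$ solves. No choice of block size, restarting or randomization removes the dependence on the cluster, but deflation with a deliberately inaccurate basis reduces the cost of the first task by a factor $\sqrt\ell$ relative to block iteration.

Our results count products in exact arithmetic. The constants have not been optimized, and we have not tested Algorithm 3.1 numerically. We have not determined the dependence on a small gap between the cluster and the rest of the spectrum, and a factor $\log(\kappa L)$ remains between the two bounds in Corollary 5.5(2).

## REFERENCES

[1] Z. Allen-Zhu and Y. Li, Doubly accelerated methods for faster CCA and generalized eigendecomposition, *Proc. ICML*, 2017; arXiv:1607.06017.

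[2] P. Bourgade, C. P. Hughes, A. Nikeghbali and M. Yor, The characteristic polynomial of a random unitary matrix: a probabilistic approach, *Duke Math. J.*, **145** (2008), 45–69.

[3] J. H. Bramble, J. E. Pasciak and A. V. Knyazev, A subspace preconditioning algorithm for eigenvector/eigenvalue computation, *Adv. Comput. Math.*, **6** (1996), 159–189.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *Proc. COLT*, 2020.

[5] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[6] E. B. Davies and B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, *J. Approx. Theory*, **141** (2006), 189–213.

[7] C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, *SIAM J. Numer. Anal.*, **7** (1970), 1–46.

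[8] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[9] R. Frostig, C. Musco, C. Musco and A. Sidford, Principal component projection without principal component analysis, *Proc. ICML*, 2016.

[10] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford, Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis, *Proc. ICML*, 2016; arXiv:1604.03930.

[11] G. H. Golub and Q. Ye, An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems, *SIAM J. Sci. Comput.*, **24** (2002), 312–334.

[12] A. V. Knyazev, Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method, *SIAM J. Sci. Comput.*, **23** (2001), 517–541.

[13] D. Kressner and N. Shao, Sharp bounds for cluster robustness of randomized small-block Lanczos methods, arXiv:2612.20030, 2026.

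[14] Q. Liang and Q. Ye, Deflation by restriction for the inverse-free preconditioned Krylov subspace method, *Numer. Algebra Control Optim.*, **6** (2016), 55–71.

[15] J. Mandel, Balancing domain decomposition, *Comm. Numer. Methods Engrg.*, **9** (1993), 233–241.

[16] R. A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems, *SIAM J. Numer. Anal.*, **24** (1987), 355–365.

[17] E. Ovtchinnikov, Cluster robustness of preconditioned gradient subspace iteration eigensolvers, *Linear Algebra Appl.*, **415** (2006), 140–166.

[18] P. Quillen and Q. Ye, A block inverse-free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems, *J. Comput. Appl. Math.*, **233** (2010), 1298–1313.

[19] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *Proc. STOC*, 2018.

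[20] M. Zhou and K. Neymeyr, Cluster robust estimates for block gradient-type eigensolvers, *Math. Comp.*, **88** (2019), 2737–2765.
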